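# Gradient Noise Makes Heavy Momentum Overfit: Tight Risk Bounds for SGDM on Smooth Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Known high probability generalization bounds for non-convex stochastic gradient descent with momentum (SGDM) involve the dimension and require stepsizes $O((1-\gamma)^3/L)$, where $\gamma$ is the momentum and $L$ the smoothness. We ask how far both restrictions can be relaxed together, and find an obstruction already for strongly convex losses.

Consider $n$ examples in dimension $d\ge n$, $\mu$-strongly convex losses with gradient noise bounded by $K$, and a constant stepsize $\eta$ with $\alpha=\eta/(1-\gamma)\le 1/L$. Assume $1-\gamma\gtrsim1/n$ and $\alpha\mu\lesssim1/(n\log n)$. The worst-case long-run excess risk is $\Theta(K^2/(\mu n))$ for $\eta\le(1-\gamma)^2/(10L)$. We prove that a constant factor above this threshold it becomes
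$$\Theta\Big(\frac{K^2}{\mu n}+K^2\min\Big\{\frac{L\alpha}{\mu},\sqrt{\frac{\alpha}{\mu}}\Big\}\Big),$$
although the training error remains $O(\alpha K^2)$. For convex losses and $T\gtrsim n\log n$ steps, we prove a corresponding lower bound that also covers decaying stepsizes. With $\alpha=T^{-1/2}$ and $T\asymp n\log n$, a constant-factor change in $1-\gamma$ moves the worst-case excess risk from $\widetilde O(n^{-1/2})$ to $\Omega(1)$. The overfitting is driven by sampling noise, and the run starts next to the population minimizer.

## 1 Introduction

SGDM (Polyak, 1964) is a standard way to train models, and a basic question is whether momentum changes what the trained model does on new data. Anonymous (n.d.), cited below as [SB], gives high probability answers for smooth non-convex losses:

- The averaged squared population gradient is $\widetilde O(\sqrt{d/n})$ (Theorem 3.3 there).
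- Under the Polyak-Łojasiewicz (PL) condition, the excess risk is $\widetilde O(d/n)$ (Theorem 3.7).
- The factor $d$ leaves the rate once $n\gtrsim L^2d/\mu^2$ (Theorem 3.9).

All three use stepsizes of at most $(1-\gamma)^3/(4L(3-\gamma))$. [SB] turns to uniform convergence because uniform stability has proved difficult for momentum methods, and it leaves open whether a weaker notion of stability would do better.

On the side of upper bounds, plain SGD has dimension-free guarantees on smooth convex losses (Hardt et al., 2016). Lei et al. (2026) extend them to SGDM when $\eta\lesssim(1-\gamma)^2/L$. Optimization tolerates the larger stepsize $(1-\gamma)/L$, so a range of parameters remains in which training works and generalization is not explained.

On the side of lower bounds, Attia & Koren (2021) prove exponential instability of deterministic Nesterov acceleration, and Ramezani-Kebrya et al. (2024) show that the stability parameter of SGDM grows with the number of epochs. Instability alone does not imply a large risk. Risk lower bounds are known for gradient descent and multi-pass SGD on *non-smooth* convex losses (Amir et al., 2021; Vansover-Hager et al., 2025). They rest on the $\eta\sqrt T$ instability of Bassily et al. (2020), which smoothness removes for plain SGD.

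We show that momentum brings this effect back on smooth losses. Our contributions are as follows.

1) For convex losses, we prove lower bounds on the excess risk and the population gradient of SGDM. They apply when $(1-\gamma)^2\lesssim\eta_TL\le\eta_1L\le1-\gamma$, $1-\gamma\gtrsim1/n$ and $T\gtrsim n\log n$. They cover constant stepsizes and the $t^{-1/2}$ schedule of [SB].

2) For convex losses, we give a dimension-free bound on the gap between population and empirical gradients for all non-increasing stepsizes up to $(1-\gamma)/L$. It matches the lower bound for constant stepsizes, $d\ge n$, $T\le n^2$ and a small initial error.

3) For strongly convex losses, where both risks satisfy the PL condition, we determine the worst-case long-run excess risk under the conditions in the abstract. It can exceed the training error by a factor of order $L/\mu$, and averaging the iterates does not help.

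The lower bounds need $\gamma$ close to one, and their absolute constants are very large. They apply outside the stepsize range of [SB], so they limit its extensions and do not contradict it. Section 2 gives the setting, Section 3 the results, and Section 4 concludes. All proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Notations

Let $S=(z_1,\dots,z_n)$ be an i.i.d. sample with $n\ge2$. For $\mathbf x\in\mathbb R^d$, put $F(\mathbf x)=\mathbb E_zf(\mathbf x;z)$ and $F_S(\mathbf x)=\frac1n\sum_if(\mathbf x;z_i)$. SGDM, Algorithm 1 of [SB], starts from $\mathbf x_0=\mathbf x_1=\mathbf 0$ and iterates
$$\mathbf x_{t+1}=\mathbf x_t+\gamma(\mathbf x_t-\mathbf x_{t-1})-\eta_t\nabla f(\mathbf x_t;z_{j_t}),$$
where the $j_t$ are independent and uniform on $[n]$. We write
$$\beta=1-\gamma,\qquad \alpha_t=\eta_t/\beta,\qquad \Sigma_T=\sum_{t\le T}\alpha_t,\qquad \bar{\mathbf x}_T=\frac1T\sum_{t\le T}\mathbf x_t,$$
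$$\Delta=\mathbb E[F_S(\mathbf 0)-\inf F_S],\qquad V_T=\frac{\alpha_1\Delta}{\beta}+K^2\sum_{t\le T}\alpha_t^2,\qquad \Psi(\epsilon)=\min\{L\epsilon^2,K\epsilon\}.$$
Expectations are over the sample and the indices. Throughout, $C_0$ is a sufficiently large absolute constant and $c>0$ a sufficiently small one.

### 2.2 Assumptions

**Assumption 2.1.** Each $f(\cdot;z)$ is non-negative, $L$-smooth and $\mu$-strongly convex, with $\mu\ge0$. The risk $F$ has a minimizer $\mathbf x^*$, and $F^*=F(\mathbf x^*)$.

**Assumption 2.2.** $\|\nabla f(\mathbf x;z)-\nabla f(\mathbf x;z')\|\le K$ for all $\mathbf x,z,z'$.

**Assumption 2.3.** The stepsizes are positive and non-increasing, and $\eta_1\le\beta/L$.

*Remark 2.4.* An *instance* is a loss and a distribution that satisfy Assumptions 2.1 and 2.2. Every instance meets the smoothness, sub-Gaussian and Bernstein assumptions of [SB]. If $\mu>0$, then $F$ and every $F_S$ also meet its PL assumption. Our lower bounds therefore hold within the problem class of [SB].

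## 3 Main Results

### 3.1 Learning Bounds in the General Convex Case

#### 3.1.1 Lower Bounds

**Theorem 3.1.** *Suppose Assumption 2.3 holds, $t\eta_t$ is non-decreasing, and*
$$\eta_T\ge C_0\beta^2/L,\qquad \beta\ge C_0/n,\qquad T\ge C_0n\log n,\qquad d\ge35.$$
*Put $\epsilon=K\alpha_T\sqrt T$. There is an instance with $\mu=0$, $\|\mathbf x^*\|\le2K/(Ln)$ and $\Delta\le\alpha_TK^2$ for which the following hold.*

*(1.) For both $\mathbf x=\bar{\mathbf x}_T$ and $\mathbf x=\mathbf x_{T+1}$,*
$$\mathbb EF(\mathbf x)-F^*\ge c\min\{1,d/n\}\,\Psi(\epsilon).$$

*(2.) If $d\ge n$, then*
$$\frac1T\sum_{t\le T}\mathbb E\|\nabla F(\mathbf x_t)\|^2\ge c\min\{L\epsilon,K\}^2,$$
*and the same bound holds with $\nabla F-\nabla F_S$ in place of $\nabla F$.*

*Remark 3.2.* The mechanism has three parts. Sampling noise keeps one coordinate oscillating. A second oscillator, with half the frequency, stays at zero until it receives a tiny push in a direction that encodes the training set. It then draws energy from the first and presses a nearly flat coordinate forward in that direction, where training examples have zero test loss and unseen ones do not.

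The hidden direction follows Feldman (2016). Memorizing the sample before steering the iterates follows Amir et al. (2021) and Vansover-Hager et al. (2025). Varying curvature amplifies perturbations in Attia & Koren (2021), and Banman et al. (2022) study parametric resonance of SGDM under covariate shift. Our new step is to sustain the resonance with i.i.d. noise inside a convex loss and to turn it into a systematic drift.

#### 3.1.2 Upper Bounds

**Theorem 3.3.** *Suppose Assumptions 2.1–2.3 hold.*

*(1.)* $\ \sum_{t\le T}\alpha_t\mathbb E[F_S(\mathbf x_t)-F_S(\mathbf x^*)]\le\frac12\|\mathbf x^*\|^2+2V_T$.

*(2.) For all $t\le T+1$,*
$$\mathbb E\|\nabla F(\mathbf x_t)-\nabla F_S(\mathbf x_t)\|^2=O\Big(L^2V_T+\frac{L^2K^2\Sigma_T^2}{n^2}+\frac{K^2}{n}\Big).$$

*(3.) If $\eta_1\le\beta^2/(10L)$, then $V_T$ in (2.) can be replaced by $\frac{K^2}{n}\sum_{t\le T}\alpha_t^2$, and*
$$\frac1{\Sigma_T}\sum_{t\le T}\alpha_t\mathbb E[F(\mathbf x_t)-F^*]\le\frac{\|\mathbf x^*\|^2+4V_T}{2\Sigma_T}+\frac{2K^2\Sigma_T}{n}.$$

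*Remark 3.4.* Part (3.) is a version of the result of Lei et al. (2026), included for comparison. Its stepsize range contains that of [SB].

Part (2.) shows that Theorem 3.1 is tight. Under the conditions of that theorem, take a constant stepsize, $d\ge n$ and $T\le n^2$. If $\Delta\le\alpha K^2$, each term in (2.) is $O(L^2\epsilon^2)$. The squared gap never exceeds $K^2$. So over instances with $\Delta\le\alpha K^2$, the worst-case time-averaged squared gap is $\Theta(\min\{L\epsilon,K\}^2)$.

*Remark 3.5.* Let $L=K=1$, $d=n$ be large, and $T=\lceil C_0n\log n\rceil$. Consider instances with $\|\mathbf x^*\|\le1$ and $\Delta\le1$.

- Take $\eta=\beta/\sqrt T$. The excess risk of $\bar{\mathbf x}_T$ is $O(\sqrt{\log n/n})$ when $\beta\ge10/\sqrt T$. It is $\Omega(1)$ in the worst case when $C_0/n\le\beta\le1/(C_0\sqrt T)$.
- Take $\eta_t=\beta/\sqrt t$ and $\beta=1/(C_0\sqrt T)$. On the instance of Theorem 3.1, Theorem 3.3(1.) gives $\frac1T\sum_t\mathbb E\|\nabla F_S(\mathbf x_t)\|^2=O(\log T/\sqrt T)$, the rate in Theorem 3.1 of [SB]. The same average for $\nabla F$ is $\Omega(1)$.

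No notion of stability can give a vanishing risk bound in these two bad cases.

### 3.2 Learning Bounds with Strong Convexity

Now fix $\mu>0$ and a constant stepsize. Let $\mathcal R$ be the supremum, over instances in $\mathbb R^d$, of
$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E[F(\mathbf x_t)-F^*].$$

**Theorem 3.6.** *Let $\eta\le\beta/L$ and $\epsilon=K\sqrt{\alpha/\mu}$.*

*(1.) On every instance, $\limsup_T\frac1T\sum_{t\le T}\mathbb E[F_S(\mathbf x_t)-\min F_S]\le2\alpha K^2$. Moreover,*
$$\mathcal R\le\frac{2K^2}{\mu n}+4\Psi(\epsilon).$$

*(2.) If $\eta\le\beta^2/(10L)$, then*
$$\frac{K^2}{8\mu n}\le\mathcal R\le\frac{8K^2}{\mu n}+2\alpha K^2.$$

*(3.) If $\eta\ge C_0\beta^2/L$, $\beta\ge C_0/n$, $\alpha\mu\le1/(C_0n\log n)$ and $d\ge35$, then*
$$\mathcal R\ge c\Big(\frac{K^2}{\mu n}+\min\Big\{1,\frac dn\Big\}\Psi(\epsilon)\Big).$$
*On one fixed instance, $\liminf_T\mathbb EF(\bar{\mathbf x}_T)-F^*\ge c\min\{1,d/n\}\Psi(\epsilon)$.*

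*Remark 3.7.* For $d\ge n$, parts (1.) and (3.) match. If also $L\epsilon\le K$, the risk is of order $(L/\mu)\alpha K^2$. This is $L/\mu$ times the bound on the training error, and $L\alpha n$ times the worst-case risk of the exact empirical minimizer.

For example, let $L=K=1$, $\mu=n^{-1/2}$ and $\alpha=1/(C_0\sqrt n\log n)$. Then $\mathcal R\asymp n^{-1/2}$ for $\beta\ge10\alpha$, while $\mathcal R\asymp1/\log n$ for $C_0/n\le\beta\le\alpha/C_0$.

The PL proofs of [SB] lose a factor $L/\mu$ in passing from training error to risk. Part (3.) shows that this loss can really occur at larger stepsizes in high dimension.

## 4 Conclusions

For convex losses and constant stepsizes, the restriction $\eta\lesssim(1-\gamma)^3/L$ can be relaxed to $(1-\gamma)^2/L$ with the dimension-free guarantees of plain SGD. Beyond that, training still succeeds, but sampling noise alone can make SGDM overfit. We have determined the size of this effect in the regimes stated above. We do not identify the exact constant in the threshold, and our lower bounds do not cover $T\ll n\log n$ or $1-\gamma\ll1/n$.

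## References

I. Amir, T. Koren, R. Livni. SGD generalizes better than GD (and regularization doesn't help). *COLT*, 2021.

Anonymous. Sharper bounds of non-convex stochastic gradient descent with momentum. Manuscript, n.d. [SB]

A. Attia, T. Koren. Algorithmic instabilities of accelerated gradient descent. *NeurIPS*, 2021.

K. Banman, L. Peet-Pare, N. Hegde, A. Fyshe, M. White. Resonance in weight space: Covariate shift can drive divergence of SGD with momentum. *ICLR*, 2022.

R. Bassily, V. Feldman, C. Guzmán, K. Talwar. Stability of stochastic gradient descent on nonsmooth convex losses. *NeurIPS*, 2020.

O. Bousquet, Y. Klochkov, N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. *COLT*, 2020.

V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*, 2016.

M. Hardt, B. Recht, Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.

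R. Z. Khasminskii. Necessary and sufficient conditions for the asymptotic stability of linear stochastic systems. *Theory Probab. Appl.*, 1967.

Y. Lei. Stability and generalization of stochastic optimization with nonconvex and nonsmooth problems. arXiv:2206.07082, 2023.

Y. Lei, Z. Wang, X. Yuan. Stochastic gradient descent with momentum is algorithmically stable. arXiv:2605.28517, 2026.

B. T. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.*, 1964.

A. Ramezani-Kebrya, K. Antonakopoulos, V. Cevher, A. Khisti, B. Liang. On the generalization of stochastic gradient descent with momentum. *JMLR*, 2024.

S. Vansover-Hager, T. Koren, R. Livni. Rapid overfitting of multi-pass stochastic gradient descent in stochastic convex optimization. arXiv:2505.08306, 2025.

T. Yang, Q. Lin, Z. Li. Unified convergence analysis of stochastic momentum methods for convex and non-convex optimization. arXiv:1604.03257, 2016.

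## A Summary of Results

The table takes $L=K=1$, a constant stepsize, $d\ge n$ and $\beta\ge C_0/n$.

| Setting | Measure | $\eta\le\beta^2/10$ | $C_0\beta^2\le\eta\le\beta$ |
|---|---|---|---|
| Convex, $\Delta\le\alpha$, $C_0n\log n\le T\le n^2$ | Time-averaged squared gradient gap | $O(1/n+\alpha^2T^2/n^2)$ | $\Theta(\min\{\alpha^2T,1\})$ |
| Strongly convex, $\alpha\mu\le1/(C_0n\log n)$ | $\mathcal R$ | $\Theta(1/(\mu n))$ | $\Theta(1/(\mu n)+\Psi(\sqrt{\alpha/\mu}))$ |

## B Preliminaries

Put $\mathbf g_t=\nabla f(\mathbf x_t;z_{j_t})$, $\mathbf q_t=(\mathbf x_t-\mathbf x_{t-1})/\beta$ and $\mathbf p_t=\mathbf x_t+\gamma\mathbf q_t$. The last is the usual auxiliary sequence (Yang et al., 2016). Then
$$\mathbf q_{t+1}=\gamma\mathbf q_t-\alpha_t\mathbf g_t,\qquad \mathbf p_{t+1}=\mathbf p_t-\alpha_t\mathbf g_t.$$
For any vector $\mathbf r$, expanding the squares gives
$$\|\mathbf p_{t+1}-\mathbf r\|^2-\|\mathbf q_{t+1}\|^2=\|\mathbf p_t-\mathbf r\|^2-\gamma^2\|\mathbf q_t\|^2-2\alpha_t\langle\mathbf g_t,\mathbf x_t-\mathbf r\rangle.$$
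Summing and using $1-\gamma^2\le2\beta$, we get
$$\|\mathbf p_{t+1}-\mathbf r\|^2+2\sum_{k\le t}\alpha_k\langle\mathbf g_k,\mathbf x_k-\mathbf r\rangle\le\|\mathbf r\|^2+\|\mathbf q_{t+1}\|^2+2\beta\sum_{k\le t}\|\mathbf q_k\|^2.\tag{1}$$

Lemmas B.1–B.3 use Assumptions 2.1–2.3. We write $\mathbb E_t$ for expectation given $S$ and $j_1,\dots,j_{t-1}$.

**Lemma B.1.** *We have $\mathbb E\|\mathbf q_{t+1}\|^2+\beta\sum_{k\le t}\mathbb E\|\mathbf q_k\|^2\le2V_t$. Consequently, if $\mathbf r$ depends only on $S$,*
$$\sum_{k\le t}\alpha_k\mathbb E\langle\nabla F_S(\mathbf x_k),\mathbf x_k-\mathbf r\rangle\le\tfrac12\mathbb E\|\mathbf r\|^2+2V_t.\tag{2}$$

*Proof.* Let $\bar{\mathbf q}=\mathbb E_t\mathbf q_{t+1}$. Then $\alpha_t\nabla F_S(\mathbf x_t)=\gamma\mathbf q_t-\bar{\mathbf q}$ and $\mathbb E_t\|\mathbf q_{t+1}\|^2\le\|\bar{\mathbf q}\|^2+\alpha_t^2K^2$. Hence
$$\alpha_t\langle\nabla F_S(\mathbf x_t),\bar{\mathbf q}\rangle\le\tfrac\gamma2\|\mathbf q_t\|^2-(1-\tfrac\gamma2)\mathbb E_t\|\mathbf q_{t+1}\|^2+\alpha_t^2K^2.$$
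Put $D_t=F_S(\mathbf x_t)-\inf F_S$. Smoothness and $\alpha_tL\le1$ give
$$\tfrac{\alpha_t}\beta\mathbb ED_{t+1}+\tfrac12\mathbb E\|\mathbf q_{t+1}\|^2\le\tfrac{\alpha_t}\beta\mathbb ED_t+\tfrac\gamma2\mathbb E\|\mathbf q_t\|^2+\alpha_t^2K^2.$$
Sum this, using that $\alpha_t$ is non-increasing and $D_t\ge0$. Inequality (2) then follows from (1). ∎

Let $S^{(i)}$ be $S$ with $z_i$ replaced by an independent copy. A tilde denotes the difference between the runs on $S$ and $S^{(i)}$ with the same indices.

**Lemma B.2.** *(i) For $t\le T+1$, $\mathbb E\|\tilde{\mathbf x}_t\|^2\le96V_T+16K^2\Sigma_T^2/n^2$.*

*(ii) If $\eta_1\le\beta^2/(10L)$, then*
$$\|\tilde{\mathbf x}_t\|\le2K\sum_{k<t}\alpha_k\mathbb 1\{j_k=i\}\prod_{k<l<t}(1-\alpha_l\mu/4).$$

*Proof.* Write $\tilde{\mathbf g}_t=\mathbf h_t+\mathbf e_t$, where $\mathbf h_t$ is the difference of the gradients of $f(\cdot;z_{j_t})$ at the two iterates. Then $\|\mathbf e_t\|\le K\mathbb 1\{j_t=i\}$. Co-coercivity and strong convexity give $2\langle\mathbf h_t,\tilde{\mathbf x}_t\rangle\ge\|\mathbf h_t\|^2/L+\mu\|\tilde{\mathbf x}_t\|^2$.

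(i) Let $\varepsilon^2=\max_{t\le T+1}\mathbb E\|\tilde{\mathbf x}_t\|^2$. Inequality (1), with $\mathbf r=\mathbf 0$, also holds for the differences. Lemma B.1 for the two runs gives $\mathbb E\|\tilde{\mathbf q}_t\|^2\le8V_T$ and $\mathbb E\|\tilde{\mathbf p}_t\|^2\le16V_T+2K\Sigma_T\varepsilon/n$. Thus $\varepsilon^2\le48V_T+4K\Sigma_T\varepsilon/n$, which proves (i).

(ii) Let $U=\|\tilde{\mathbf p}\|^2+\|\tilde{\mathbf q}\|^2\le2\|\tilde{\mathbf x}\|^2+3\|\tilde{\mathbf q}\|^2$, with the index $t$ dropped. Then
$$\begin{aligned}\|\tilde{\mathbf p}-\alpha\mathbf h\|^2+\|\gamma\tilde{\mathbf q}-\alpha\mathbf h\|^2&\le U-\beta\|\tilde{\mathbf q}\|^2-2\alpha\langle\mathbf h,\tilde{\mathbf x}\rangle+4\alpha\|\mathbf h\|\|\tilde{\mathbf q}\|+2\alpha^2\|\mathbf h\|^2\\&\le U-\tfrac\beta2\|\tilde{\mathbf q}\|^2-\alpha\mu\|\tilde{\mathbf x}\|^2+\alpha\big(\tfrac{10\alpha}\beta-\tfrac1L\big)\|\mathbf h\|^2\le(1-\tfrac{\alpha\mu}2)U.\end{aligned}$$
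So $\sqrt{U_{t+1}}\le(1-\alpha_t\mu/4)\sqrt{U_t}+\sqrt2\alpha_t\|\mathbf e_t\|$. Finally, $\|\tilde{\mathbf x}_t\|\le\sqrt{2U_t}$. ∎

The next lemma is standard (Hardt et al., 2016; Bousquet et al., 2020; Lei, 2023).

**Lemma B.3.** *Let $\mathbf x=\mathbf x(S)$ be a possibly randomized output. Suppose that for every $i$, $\|\mathbf x(S)-\mathbf x(S^{(i)})\|$ has mean at most $\varepsilon_1$ and second moment at most $\varepsilon_2^2$. Then*
$$\mathbb E[F(\mathbf x)-F_S(\mathbf x)]\le K\varepsilon_1,\qquad\big(\mathbb E\|\nabla F(\mathbf x)-\nabla F_S(\mathbf x)\|^2\big)^{1/2}\le4L\varepsilon_2+K/\sqrt n.$$

*Proof.* The function $\phi=f-F$ is $K$-Lipschitz and $2L$-smooth, and $\mathbb E\phi(\mathbf x(S^{(i)});z_i)=0$. This gives the first claim.

For the second, let $G_i=\nabla\phi(\mathbf x(S^{(i)});z_i)$, and let $G_{ij}$ be the same with $z_j$ also replaced inside $\mathbf x(\cdot)$. For $i\ne j$, integrating over $z_i$ or $z_j$ shows that
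$$\mathbb E\langle G_i,G_j\rangle=\mathbb E\langle G_i-G_{ij},G_j-G_{ji}\rangle\le4L^2\varepsilon_2^2.$$
So $\frac1n\sum_iG_i$ has $L^2$ norm at most $K/\sqrt n+2L\varepsilon_2$. It is within $2L\varepsilon_2$ of $\nabla F_S(\mathbf x)-\nabla F(\mathbf x)$ in that norm. ∎

**Lemma B.4.** *Let a real sequence start at rest at a non-negative value and satisfy*
$$w_{t+1}=w_t+\gamma(w_t-w_{t-1})+\eta_t(\phi_t-\mu w_t),\qquad\phi_t\ge0,\quad0\le\eta_t\mu\le\beta^2/4.$$
*Put $p_t=(w_t-\gamma w_{t-1})/\beta$. Then $0\le\beta p_t\le w_t\le2p_t$ and $p_{t+1}\ge(1-2\alpha_t\mu)p_t+\alpha_t\phi_t$.*

*Proof.* We have $p_{t+1}=p_t+\alpha_t(\phi_t-\mu w_t)$ and $w_{t+1}=\gamma w_t+\beta p_{t+1}$. Suppose $0\le w_t\le2p_t$. This gives the last claim at time $t$, and also $p_{t+1}\ge(\frac12-\frac\beta4)w_t$. Hence $(2-\beta)p_{t+1}\ge(1-\beta/2)^2w_t\ge\gamma w_t$, which is $w_{t+1}\le2p_{t+1}$. The remaining inequalities are immediate. ∎

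**Lemma B.5.** *Let $|\rho|^2=\gamma$ and $\iota=\operatorname{Im}\rho>0$. Suppose a real sequence satisfies $y_{t+1}=2(\operatorname{Re}\rho)y_t-\gamma y_{t-1}+\phi_t$. Then $u_t=\rho(y_t-\bar\rho y_{t-1})/\iota$ satisfies $\operatorname{Im}u_t=y_t$ and $u_{t+1}=\rho(u_t+\phi_t/\iota)$.*

*Proof.* Substitute $2\operatorname{Re}\rho=\rho+\bar\rho$ and $\gamma=\rho\bar\rho$. ∎

## C Proof of Main Results

### C.1 The Hard Instance

Replacing $f(\mathbf x)$ by $LK^{-2}f(K\mathbf x/L)$ and $\eta_t$ by $L\eta_t$, we may assume $L=K=1$ in the lower bounds.

We choose three large absolute constants in the order $\lambda$, $Q$, $C_1$, each large in terms of the previous ones. In this subsection, $C$ and the constants in $O(\cdot)$ and $\asymp$ depend on none of the three. The constants $C_\lambda$ and $c_\lambda$ depend only on $\lambda$.

**Proposition C.1.** *Let $d\ge35$, and let the stepsizes be non-increasing. Put $\eta=\eta_T$, $\alpha=\alpha_T$ and $J=T-t_1$, where $t_1<T$ is an integer. Suppose that*

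- *(a) $\beta\ge C_1/n$, $\ C_1\beta^2\le\eta\le\eta_1\le\beta$, and $\eta_{t_1}\le(1+Q^{-2})\eta$;*
- *(b) $3n\log n\le t_1\le H$, $\ H^{-2}\le\mu_0\le\mu_1$, $\ \mu_0\Sigma_{t_1}\le\frac14$, $\ \eta_1\mu_0\le\beta^2/4$, and $\eta\mu_1\le\beta^2/8$;*
- *(c) $\beta J\ge C_1\log H$ and $J\alpha\mu_1\ge C_1$.*

*Put $\epsilon=\sqrt{\alpha/\mu_1}$. There is a $\mu_0/2$-strongly convex instance with $\|\mathbf x^*\|\le2/n$ and $\Delta\le\alpha$, which depends on $T$ only through $\eta$, such that:*

1. *$\mathbb EF(\bar{\mathbf x}_T)-F^*\ge c\min\{1,d/n\}\Psi(\epsilon J/T)$.*
2. *If $J\alpha\mu_1=C_1$, the same bound holds for $\mathbf x_{T+1}$.*
3. *If $d\ge n$, the averages over $t\le T$ of $\mathbb E\|\nabla F(\mathbf x_t)\|^2$ and $\mathbb E\|\nabla F(\mathbf x_t)-\nabla F_S(\mathbf x_t)\|^2$ are at least $c(J/T)\min\{\epsilon,1\}^2$.*

*Proof.* Condition (a) implies $\beta\le1/C_1$, $n\ge C_1^2$ and $\beta\le\alpha\le1$. The proof has six steps.

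**(1.) The instance.** Let $N=\min\{n,\lfloor(d-2)/33\rfloor\}\ge\min\{n,d\}/70$. An example is $z=(k,\xi)$ with independent components. The sign $\xi$ is uniform on $\{\pm1\}$. The token $k$ equals each of $1,\dots,N$ with probability $1/(100n)$, and equals $0$ otherwise.

*Code.* By Hoeffding's inequality, a Hamming ball of radius $2N$ contains at most a fraction $e^{-N}$ of $\{0,1\}^{8N}$. Greedy selection therefore gives words $\mathbf b_A$, indexed by $A\subseteq[N]$, at mutual distance at least $2N$. Put
$$\mathbf c_A=(\mathbf b_A,\mathbf 1-\mathbf b_A)/\sqrt{8N}\in\mathbb R_+^{16N}.$$
These are unit vectors with mutual inner products at most $3/4$.

Let $\mathcal K_k$ be the convex cone generated by $\{\mathbf c_A:A\ni k\}$, and let $\mathcal K_0=\mathbb R^{16N}$. The vector $\mathbf c_A-\frac{3}{4\sqrt{8N}}\mathbf 1$ has norm at most one. Its inner product is $1/4$ with $\mathbf c_A$ and is non-positive with every other codeword. Hence
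$$\operatorname{dist}(\mathbf c_A,\mathcal K_k)\ge1/4\qquad\text{for }k\in[N]\setminus A.\tag{3}$$

*Scales.* For $m=1,2$, put
$$\omega=Q\beta,\qquad\rho_m=\sqrt\gamma\,e^{im\omega},\qquad\iota_m=\operatorname{Im}\rho_m,\qquad h_m=|1-\rho_m|^2/\eta,\qquad h=\beta^2/\eta.$$
Then $1+\gamma-\eta h_m=2\operatorname{Re}\rho_m$, $\iota_m\asymp Q\beta$, $h_m\asymp Q^2h$, and $\mu_1\le h\le1/C_1$. Also put
$$\ell_2=\frac{\eta}{8\sqrt\beta\,\iota_2},\qquad\ell_1=\frac{\ell_2}Q,\qquad b=\frac{4\lambda\beta\iota_1\ell_1^2}{\eta},\qquad M=\frac h{\mu_1},\qquad\delta=\frac{\eta\mu_0}{2n}\ge\frac{H^{-5}}2.$$
Finally, let $\varrho=\ell_1\sqrt M$, so that $\varrho\asymp\epsilon/Q^2$.

*Clock.* Let $\tau_t$ be the deterministic SGDM sequence for the loss $\frac{\mu_0}2(\tau-1/n)^2$, started at zero. Lemma B.4 applied to $1/n-\tau_t$ gives $\tau_t\le1/n$, so $\tau_t$ is non-decreasing. For $t\le t_1+1$, we have $\tau_t\le\mu_0\Sigma_{t_1}/n\le1/(4n)$. Therefore $\tau_{t+1}-\tau_t\ge\delta$ for all $t\le t_1$.

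*Decoder.* Fix smooth functions $\chi_0,\chi_1:\mathbb R\to[0,1]$. The step $\chi_0$ equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. The bump $\chi_1$ is supported in $[-\frac12,\frac12]$, with $\chi_1(0)=1$. For $\mathbf v\in\mathbb R^N$, define
$$\mathbf D(\mathbf v)=\sum_{A\subseteq[N]}\mathbf c_A\prod_{k\in A}\chi_0(v_k/\delta)\prod_{k\notin A}\big(1-\chi_0(v_k/\delta)\big).$$
The weights form a probability vector. Thus each coordinate of $\mathbf D$ lies in $[0,1]$, and its partial derivatives of order $r\le2$ are $O(\delta^{-r})$.

*Loss.* Write $\mathbf x=(s,\mathbf y,\mathbf w,\mathbf v,\tau)\in\mathbb R\times\mathbb R^{16N}\times\mathbb R^{16N}\times\mathbb R^N\times\mathbb R$. Any remaining coordinates get the loss $\frac{\mu_0}2\|\cdot\|^2$ and stay at zero. Let $\operatorname{Hub}(r)$ be $r^2/2$ for $r\le1$ and $r-1/2$ for $r>1$. Let $\mathbf e_k$ be the standard basis vectors, with $\mathbf e_0=\mathbf 0$. Define
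$$\begin{aligned}f(\mathbf x;z)={}&\frac{h_2}2\Big(s-\frac\xi{8h_2}\Big)^2+\frac{h_1}2\|\mathbf y\|^2-\frac{b\sqrt Q}2\sin\Big(\frac s{\ell_2\sqrt Q}\Big)\big(1-e^{-\|\mathbf y\|^2/\ell_1^2}\big)&&\text{(oscillators)}\\&+\frac h2\sum_j\Big[\Big(y_j-\frac{w_j}{\sqrt M}\Big)_+^2+\Big(-y_j-\frac{w_j}{\sqrt M}\Big)_+^2\Big]+\frac{\mu_1}2\|\mathbf w\|^2&&\text{(piston)}\\&+\frac{\mu_0}2\Big(\Big\|\mathbf v-\frac{\mathbf e_k}n\Big\|^2+\Big(\tau-\frac1n\Big)^2\Big)&&\text{(memory, clock)}\\&-H^{-20}\chi_1\Big(\frac{\tau-\tau_{t_1}}\delta\Big)\langle\mathbf D(\mathbf v),\sin\mathbf y\rangle&&\text{(seed)}\\&+\tfrac14\operatorname{Hub}(\operatorname{dist}(\mathbf w,\mathcal K_k)),&&\text{(test)}\end{aligned}$$
where $\sin\mathbf y$ acts coordinatewise. The loss is bounded below, and we add a constant to make it non-negative.

*Assumptions.* Only two terms are non-convex. The coupling of the oscillators has Hessian norm at most $C\lambda Q^{3/2}h\le\min\{h_1,h_2\}/2$. The seed has Hessian norm at most $CH^{-20}N^2\delta^{-2}\le\mu_0/2$. Hence $f$ is $\mu_0/2$-strongly convex.

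The test term is convex, $\frac14$-smooth and $\frac14$-Lipschitz, being a quarter of the Moreau envelope of a distance function. The other terms are $CQ^2h$-smooth, so $f$ is $1$-smooth. Gradients for two examples differ by at most $\frac14+\sqrt2\mu_0/n+\frac12\le1$.

Let $\bar\xi$ be the mean sign in $S$. The point with $s=0$, $\mathbf y=\mathbf w=\mathbf 0$, $\mathbf v=\mathbb E\mathbf e_k/n$ and $\tau=1/n$ is stationary for $F$, with or without the test term. So it is $\mathbf x^*$, we have $\|\mathbf x^*\|\le2/n$, and
$$F(\mathbf x)-F^*\ge\tfrac14\mathbb E_k\operatorname{Hub}(\operatorname{dist}(\mathbf w,\mathcal K_k)).\tag{4}$$
The minimizer of $F_S$ has the same form, with $s=\bar\xi/(8h_2)$ and the empirical mean of $\mathbf e_k/n$. This gives $\Delta\le1/(128nh_2)+\mu_0/n^2\le\alpha$.

**(2.) Seeding.** Let $A$ be the set of non-zero tokens in $S$. For $t\le t_1$, induction shows that $\mathbf y_t=\mathbf w_t=\mathbf 0$ and that the clock equals $\tau_t$. Indeed, at $\mathbf y=\mathbf 0$ the seed acts only on $\mathbf y$, and its gate $\chi_1$ is closed before time $t_1$. After time $t_1$, the gate is closed forever.

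Define $a_t$ by Lemma B.5 from $\hat s_t=s_t/\ell_2$ and $\rho_2$. Consider the event $\mathcal G$ that

- $|A|\le N/2$ and $|\bar\xi|\le\sqrt\beta/Q$;
- every index in $[n]$ is drawn before step $t_1$;
- $|a_{t_1+1}|\le H^4$.

The first two lines fail with probability at most $\frac1{50}+\frac{Q^2}{n\beta}+ne^{-(t_1-1)/n}$.

For the third line, note that up to time $t_1+1$ the sequence $s_t$ is SGDM for the first term of $f$ alone. Lemma B.1 for that one-dimensional problem gives $\mathbb E(s_{t+1}-s_t)^2\le4H$, so $\mathbb E|s_t|\le2H^{3/2}$. Since $\ell_2\iota_2\ge H^{-3/2}/8$, we get $\mathbb E|a_{t_1+1}|\le32H^3$. Thus $\Pr(\mathcal G)\ge1/2$.

From now on, we condition on $S$ and $j_1,\dots,j_{t_1}$, and assume $\mathcal G$.

At time $t_1$, the memory has $v_k=0$ for $k\notin A$. For $k\in A$, a visit to token $k$ makes the corresponding $p$ in Lemma B.4 at least $\alpha\mu_0/n$. It then loses at most a fraction $2\mu_0\Sigma_{t_1}\le1/2$ by time $t_1$. So $v_k\ge\delta$ at that time, and $\mathbf D(\mathbf v_{t_1})=\mathbf c_A$. Therefore
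$$\mathbf y_{t_1+1}=\eta_{t_1}H^{-20}\mathbf c_A.$$

**(3.) Reduction to three scalars.** We claim that for all later times
$$\mathbf y_t=\ell_1\hat y_t\mathbf c_A,\qquad\mathbf w_t=\varrho\hat w_t\mathbf c_A,\qquad\hat w_t\ge0.$$
At such a point, $\mathbf w_t\in\mathcal K_k$ for every token in $S$, so the test term has zero gradient on every training example. The coupling is radial in $\mathbf y$. The piston is homogeneous and $\mathbf c_A$ is non-negative. Hence all forces on $\mathbf y$ and $\mathbf w$ are parallel to $\mathbf c_A$, and
$$\hat w_{t+1}=\hat w_t+\gamma(\hat w_t-\hat w_{t-1})+\eta_t\mu_1\big[(|\hat y_t|-\hat w_t)_+-\hat w_t\big].\tag{5}$$
Lemma B.4 gives $\hat w_{t+1}\ge0$, which completes the induction.

Define $u_t$ by Lemma B.5 from $\hat y_t$ and $\rho_1$, and put $\nu_t=1-e^{-\hat y_t^2}$. Then $|u_{t_1+1}|\asymp Q\sqrt\beta H^{-20}$, so $H^{-21}\le|u_{t_1+1}|\le1$.

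We apply Lemma B.5 to both oscillators for $t_1<t\le T$. After division by $\iota_m$, the secondary forces have the following sizes.

- The change of stepsize contributes $O(\beta/Q)$ times the respective coordinate.
- The piston contributes $O(\beta|\hat y_t|/Q)$ to the $\hat y$ equation.
- The coupling contributes $O(\lambda\beta/Q^2)$ to the $\hat s$ equation.
- The mean $\bar\xi$ contributes $O(\beta/Q)$ to the $\hat s$ equation.

Let $\sigma_t=(\eta_t/\eta)(\xi_{j_t}-\bar\xi)$. These variables are independent, centered and bounded by $3$, with variance $1+O(1/Q)$. We obtain
$$a_{t+1}=\rho_2(a_t+\sqrt\beta\sigma_t+\beta r_t),\qquad|r_t|\le C\lambda(1+|a_t|)/Q,\tag{6}$$
$$u_{t+1}=\rho_1u_t(1+\beta g_t),\qquad g_t=\Big[4\lambda\frac{\eta_t}\eta\sqrt Q\sin\Big(\frac{\hat s_t}{\sqrt Q}\Big)(1-\nu_t)+O\Big(\frac1Q\Big)\Big]\frac{\hat y_t}{u_t}.\tag{7}$$
Neither $r_t$ nor $g_t$ depends on $j_t$. Also $|g_t|\le C\lambda\min\{\sqrt Q,1+|a_t|\}$. In particular, $\beta|g_t|\le1/2$ and $u_t$ never vanishes.

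Since $|\hat y|e^{-\hat y^2}\le1$, equation (7) gives $|u_{t+1}|\le(1-\beta/4)|u_t|+8\lambda\sqrt Q\beta$. Hence
$$|\hat y_t|\le|u_t|\le B:=32\lambda\sqrt Q.\tag{8}$$

Next, let $a_t'$ solve (6) with $r_t=0$ and $a'_{t_1+1}=0$. Hoeffding's inequality gives $\|a'_t\|_{L^{16}}\le C$. By (6),
$$\|a_{t+1}-a'_{t+1}\|_{L^{16}}\le(1-\beta/4)\|a_t-a'_t\|_{L^{16}}+C\beta.$$
Put $t_2=t_1+1+\lceil16\beta^{-1}\log H\rceil$. Using (7) for the second bound, we conclude that
$$\|a_t\|_{L^{16}}\le C\quad(t_2\le t\le T+1),\qquad\log|u_{t_2}|\ge-C\lambda\sqrt Q\log H.\tag{9}$$

**(4.) The seed grows.** Let $J'=T-t_2+1\ge J/2$, and write $\langle Z\rangle=\frac1{J'}\sum_{t=t_2}^T\mathbb EZ_t$. We will prove that
$$\langle\nu\rangle\ge c_\lambda.\tag{10}$$
The method is to average the increments of $\log|u_t|$, in the manner of Khasminskii (1967). If $\nu_t$ were usually small, $u_t$ would grow exponentially, contrary to (8).

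Let $\mathcal E=C_\lambda(Q^{-1}+\langle\nu\rangle^{1/2})$, where $C_\lambda$ may increase from line to line. Write $Z\approx Z'$ when $|Z-Z'|\le\mathcal E$. Let $O_p$ denote any quantity bounded by $C_\lambda(1+|a_t|)^p(Q^{-1}+\nu_t)$. By (9) and Cauchy–Schwarz, $\langle O_p\rangle\approx0$ for $p\le8$.

Put $e_t=u_t/\bar u_t$ and $\zeta_t=a_t\bar e_t=X_t+iY_t$. Since $\hat s=(a-\bar a)/(2i)$ and $\hat y/u=(1-\bar e)/(2i)$, equation (7) becomes
$$g_t=\lambda(\zeta_t+R_t)+O_3,\qquad R=\bar a-a-\bar a\bar e.\tag{11}$$
Moreover,
$$e_{t+1}=e^{2i\omega}e_t\frac{1+\beta g_t}{1+\beta\bar g_t}.\tag{12}$$

*Rotating terms average out.* Consider $P=a^j\bar a^ke^l$ with $j,k\ge0$, $j+k\le3$ and $|l|\le3$. Call $m=j-k+l$ its frequency. Because $\sigma_t$ is centered, (6) and (12) give
$$|\mathbb E_tP_{t+1}-e^{2im\omega}P_t|\le C\lambda\beta(1+|a_t|)^4.$$
If $m\ne0$, then $|1-e^{2im\omega}|\ge Q\beta$. Averaging over $t$ yields
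$$|\langle P\rangle|\le\frac{C\lambda}Q+\frac C{Q\beta J'}\approx0.$$
Now $X$ and $Y$ are combinations of monomials of frequency zero. Every monomial in $R$ and $\bar R$ has non-zero frequency. Also $(\operatorname{Im}e)^2=\frac12-\frac12\operatorname{Re}(e^2)$. Thus
$$\langle\operatorname{Re}R\rangle\approx0,\qquad\langle Y\operatorname{Im}R\rangle\approx0,\qquad\langle XY\operatorname{Im}R\rangle\approx0,\qquad\langle(\operatorname{Im}e)^2\rangle\approx\tfrac12.\tag{13}$$

*Three balance relations.* The rotations by $2\omega$ cancel in $\zeta$. Expanding (6) and (12), and using (11) and $\sqrt\beta\le1/Q$, we find
$$\zeta_{t+1}-\zeta_t=\sqrt\beta\sigma_t\bar e_t-\beta\zeta_t\big[\tfrac12+2i\lambda(Y_t+\operatorname{Im}R_t)\big]+\beta O_4.$$
Together with (7), this gives the following, where the right sides are evaluated at time $t$:
$$\begin{aligned}\beta^{-1}\mathbb E_t[X_{t+1}-X_t]&=-\tfrac12X+2\lambda Y(Y+\operatorname{Im}R)+O_4,\\\beta^{-1}\mathbb E_t[Y_{t+1}^2-Y_t^2]&=(\operatorname{Im}e)^2-Y^2-4\lambda XY(Y+\operatorname{Im}R)+O_8,\\\beta^{-1}\log|u_{t+1}/u_t|&=-\tfrac12+\lambda(X+\operatorname{Re}R)+O_3.\end{aligned}$$
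The left sides telescope. By (9), the first two have averages $O(1/(\beta J'))$. By (8), (9) and (c), the third has average at most $C\lambda\sqrt Q/C_1\le1/Q$. With (13), we obtain
$$\langle X\rangle\approx4\lambda\langle Y^2\rangle,\qquad\langle Y^2\rangle+4\lambda\langle XY^2\rangle\approx\tfrac12,\qquad\lambda\langle X\rangle\le\tfrac12+\mathcal E.$$

The first and third relations give $4\lambda^2\langle Y^2\rangle\le\frac12+\mathcal E$. Splitting according to whether $|X|\le\sqrt\lambda$ gives $|X|Y^2\le\sqrt\lambda\,Y^2+\lambda^{-3/2}|a|^6$. The second relation and (9) now imply
$$\tfrac12\le5\lambda^{3/2}\langle Y^2\rangle+C\lambda^{-1/2}+\mathcal E\le C\lambda^{-1/2}+\mathcal E.$$
Choose $\lambda$ so that $C\lambda^{-1/2}\le1/4$. Then choose $Q$ so that $C_\lambda/Q\le1/8$. This forces $C_\lambda\langle\nu\rangle^{1/2}\ge1/8$, which proves (10).

**(5.) The piston moves.** Let $p_t=(\hat w_t-\gamma\hat w_{t-1})/\beta$. By (5) and (8), Lemma B.4 applies to both $\hat w_t$ and $B-\hat w_t$. So $\hat w_t$ and $p_t$ lie in $[0,B]$. Summing the increments of $p_t$ and using $\alpha\le\alpha_t\le2\alpha$, we get
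$$B\ge\sum_{t=t_2}^T\alpha_t\mu_1(|\hat y_t|-2\hat w_t)\ge\alpha\mu_1\sum_{t=t_2}^T(|\hat y_t|-4\hat w_t).$$
Since $|\hat y_t|\ge\nu_t$ and $J'\alpha\mu_1\ge C_1/2$, it follows from (10) that
$$\langle\hat w\rangle\ge\tfrac14(c_\lambda-2B/C_1)\ge c_\lambda/8.\tag{14}$$

Suppose also that $J\alpha\mu_1=C_1$. For $t_1<t<t'\le T+1$, Lemma B.4 gives $p_{t'}\ge e^{-8C_1}p_t\ge\frac12e^{-8C_1}\hat w_t$. The value $\hat w_{T+1}$ is a convex combination of $\hat w_t,p_{t+1},\dots,p_{T+1}$. Therefore
$$\hat w_{T+1}\ge\tfrac12e^{-8C_1}\max_{t\le T}\hat w_t.\tag{15}$$

**(6.) The risk.** The tokens in $[N]\setminus A$ have total probability at least $N/(200n)$. By (3) and (4), any point with $\mathbf w=\varrho\hat w\mathbf c_A$ and $\hat w\ge0$ satisfies
$$F(\mathbf x)-F^*\ge\frac N{800n}\operatorname{Hub}(\varrho\hat w/4).$$
This applies to $\bar{\mathbf x}_T$ and to $\mathbf x_{T+1}$. Claims 1 and 2 follow from (14), (15), Jensen's inequality and $\Pr(\mathcal G)\ge1/2$.

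For claim 3, only the test term contributes to the $\mathbf w$-gradient of $F-F_S$. By (3) and $\hat w_t\le B$,
$$\mathbf c_A^\top\nabla_{\mathbf w}(F-F_S)(\mathbf x_t)\ge\frac N{12800n}\min\{\varrho\hat w_t,1\}\ge\frac{N\hat w_t}{12800nB}\min\{\varrho,1\}.$$
Using $\mu_1\le1/C_1$ and $\mu_1\varrho\le\sqrt{\alpha\mu_1}\le C_1^{-1/2}$, we also have
$$|\mathbf c_A^\top\nabla_{\mathbf w}F_S(\mathbf x_t)|\le\mu_1\varrho B\le BC_1^{-1/2}\min\{\varrho,1\}.$$
If $d\ge n$, then $N/n\ge1/70$. For large $C_1$, (14) shows that the second quantity is at most half the average of the first. Jensen's inequality gives both parts of claim 3. ∎

### C.2 Proof of Theorem 3.1

*Proof.* Apply Proposition C.1 with
$$H=T,\qquad t_1=\lceil T/(1+Q^{-2})\rceil,\qquad\mu_0=T^{-2},\qquad\mu_1=C_1/(\alpha J).$$
Since $t\eta_t$ is non-decreasing, $\eta_{t_1}\le(T/t_1)\eta_T$, and (a) holds.

We have $J\ge T/(4Q^2)$. For large $C_0$, the condition $T\ge C_0n\log n$ gives $T/\log T\ge4Q^2C_1n$. Hence $\beta J\ge C_1\log T$, and (c) holds.

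Also $\eta\mu_1=C_1\beta/J\le\beta^2/8$. The rest of (b) follows from $\alpha_t\le1$ and $\beta\ge1/n$.

Finally, $J/T$ is bounded below by an absolute constant. So $\sqrt{\alpha/\mu_1}=\alpha\sqrt{J/C_1}$ is within an absolute factor of $\alpha\sqrt T$. The three claims of the proposition give the theorem. ∎

### C.3 Proof of Theorem 3.3

*Proof.* Part (1.) follows from (2) with $\mathbf r=\mathbf x^*$ and convexity. Part (2.) follows from Lemmas B.2(i) and B.3.

Under the condition of part (3.), Lemma B.2(ii) gives
$$\mathbb E\|\tilde{\mathbf x}_t\|\le\frac{2K\Sigma_T}n,\qquad\mathbb E\|\tilde{\mathbf x}_t\|^2\le4K^2\Big(\frac1n\sum_{k\le T}\alpha_k^2+\frac{\Sigma_T^2}{n^2}\Big).$$
Apply Lemma B.3, and combine it with part (1.) and $\mathbb EF_S(\mathbf x^*)=F^*$. ∎

### C.4 Proof of Theorem 3.6

*Proof.* (1.) Let $\mathbf x_S$ minimize $F_S$. By (2) with $\mathbf r=\mathbf x_S$, the long-run average of $\mathbb E\langle\nabla F_S(\mathbf x_t),\mathbf x_t-\mathbf x_S\rangle$ is at most $2\alpha K^2$. By convexity, the same bound holds for the training error. By strong convexity, the long-run average of $\mathbb E\|\mathbf x_t-\mathbf x_S\|^2$ is at most $2\epsilon^2$.

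Replacing one example moves $\mathbf x_S$ by at most $K/(\mu n)$. Lemma B.3 and $\mathbb E\min F_S\le F^*$ therefore give $\mathbb EF(\mathbf x_S)-F^*\le K^2/(\mu n)$.

Smoothness of $F$ and the $K$-Lipschitz continuity of $F-F_S$ give, respectively,
$$F(\mathbf x)-F^*\le2(F(\mathbf x_S)-F^*)+L\|\mathbf x-\mathbf x_S\|^2,$$
$$F(\mathbf x)-F(\mathbf x_S)\le F_S(\mathbf x)-F_S(\mathbf x_S)+K\|\mathbf x-\mathbf x_S\|.$$
Average both inequalities along the run, use $\alpha K^2\le K\epsilon$, and take the better bound.

(2.) Lemma B.2(ii) gives $\mathbb E\|\tilde{\mathbf x}_t\|\le8K/(\mu n)$. Lemma B.3 and the training bound in (1.) give the upper bound.

For the lower bound, take $f(\mathbf x;\xi)=\frac\mu2\|\mathbf x-\xi K\mathbf e_1/(2\mu)\|^2$ with a uniform sign $\xi$. The mean $\mathbb E[\mathbf x_t\mid S]$ follows deterministic heavy ball on a quadratic with $0<\eta\mu\le1$, so it converges to $\mathbf x_S$. Jensen's inequality gives
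$$\mathcal R\ge\tfrac\mu2\mathbb E\|\mathbf x_S\|^2=\frac{K^2}{8\mu n}.$$
This argument holds for every $\eta\le\beta/L$.

(3.) Normalize $L=K=1$, and apply Proposition C.1 with
$$H=1/(\alpha\mu),\qquad t_1=\lceil3n\log n\rceil,\qquad\mu_0=\mu_1=2\mu.$$
Condition (a) holds by assumption. Since $H\ge C_0n\log n$, we have $\mu_0\Sigma_{t_1}=2t_1/H\le1/4$ and $\eta\mu_1=2\beta/H\le\beta^2/8$. The rest of (b) is immediate. Condition (c) holds for all large $T$.

The instance is $\mu$-strongly convex and does not depend on $T$, and $J/T\to1$. Claim 1 gives the bound for $\bar{\mathbf x}_T$. By convexity, it also bounds the time average of the risks. Taking the worse of this instance and the quadratic one in (2.) gives the bound on $\mathcal R$. ∎
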